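# Time and age regularity add up in the cohort approximation of Bayesian posteriors, with application to a varicella model

Claude

*Autonomous unpublished manuscript*

## Abstract

The force of infection in an age-structured population is often estimated from seroprevalence data by following birth cohorts spaced $\epsilon$ apart. Gwiazda, Miasojedow and Rosińska proved that, for Lipschitz coefficients and a compact parameter set, this changes the posterior distribution by $O(\epsilon)$ in total variation. We show that the error is $O(\epsilon^{r+s})$ when the coefficients have mixed regularity $r$ in time and $s$ in age, where a function with jumps has regularity one. The parameter space is arbitrary. For $N$ tested individuals we obtain the bound $\sqrt N\epsilon^{r+s}$ on average over the data and, for uniformly bounded models, $N\epsilon^{r+s}$ for all data. No method using as many fixed cohorts can improve either rate. The results extend to vertical transmission and, for $r\le s$, to a nonlinear force of infection. Finally, we prove that the error has order exactly four for the model of varicella in Poland, although its force of infection is discontinuous.

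*Keywords:* age-structured population model, Bayesian inverse problem, Escalator Boxcar Train, mixed smoothness

## 1. Introduction

A serological survey records how many people in a given range of ages and test dates have been infected. Calibrating a model against such a survey requires many approximate solutions of an age-structured equation. One therefore needs to know how coarse the approximation may be before it affects the statistical conclusions.

In the two-state model, the susceptible proportion $q(t,a)$ at time $t$ and age $a$ satisfies
$$\partial_tq+\partial_aq=-\lambda(t,a)\,q,\qquad (t,a)\in\mathbb R\times\mathbb R^+, \tag{1}$$
where $\lambda$ is the force of infection. If every newborn is susceptible, the boundary condition is
$$q(t,0)=1. \tag{2}$$
Vertical transmission leads to nonlocal conditions such as
$$q(t,0)=\int_0^\infty\beta_0(a)\,[1-q(t,a)]\,da. \tag{3}$$

Gwiazda, Miasojedow and Rosińska [1] studied binomial data with success probabilities $\iint\Psi_jq$, where $\Psi_j$ is the density of test time and age in the $j$th subsample. They replaced $q$ by birth cohorts of spacing $\epsilon$, a version of the Escalator Boxcar Train (EBT) of de Roos [2]. Their Theorem 1 bounds the total variation distance between the exact and approximate posteriors by $O(\epsilon)$. It assumes Lipschitz $\lambda$ and $\Psi_j$ and a compact parameter set, and its constant depends on the data. Their varicella model is not covered, because its force of infection jumps with age and its prior has unbounded support.

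In this paper we determine the order of this approximation. The starting point is the integral along a cohort,
$$Rg(x)=\int_{\mathbb R} g(t,t-x)\,dt .$$
Moving the birth date $x$ can be regarded as a shift in time or as a shift in age. Consequently
$$(Rg)^{(\mu+\nu)}=(-1)^\nu R(\partial_t^\mu\partial_a^\nu g), \tag{4}$$
so regularity $r$ in time and $s$ in age gives regularity $r+s$ in the birth date. We show that this gain survives the equation, the nonlocal boundary condition and Bayes' formula. Under (2), the scheme of [1], with no modification, has the following orders.

| $\lambda$ and $\Psi_j$ | $(r,s)$ | Order proved |
|---|---|---|
| Lipschitz, as in [1, Theorem 1] | $(0,1)$ | 1 |
| products of BV functions of $t$ and of $a$ | $(1,1)$ | 2 |
| toy example of [1] | $(2,1)$ | 3 |
| varicella model of [1] | $(2,2)$ | exactly 4 |
| products, smooth in $t$ and BV in $a$ | $(r,1)$, any $r$ | every order |

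Section 2 describes the model and the data. Section 3 contains the stability theorem, the matching lower bounds and the nonlinear extension. Section 4 treats varicella. The function spaces and two lemmas about them are in the appendices.

## 2. Bayesian inference for the model (1)

### 2.1. Population model

The parameter $\theta$ ranges over a measurable space $H$ with prior probability measure $f$. All quantities are assumed measurable in $\theta$. Fix $A\ge1$, the largest relevant age. The function $\lambda_\theta\ge0$ is bounded and Borel, and is extended by zero to $a<0$. On $\mathbb R^2$ define
$$\mathcal Tg(t,a)=\int_0^Ag(t-\tau,a-\tau)\,d\tau,\qquad \Lambda_\theta=\mathcal T\lambda_\theta,\qquad S_\theta=e^{-\Lambda_\theta}.$$
For $0\le a\le A$ the solution of (1) is $q_\theta(t,a)=B_\theta(t-a)S_\theta(t,a)$, where $B_\theta=q_\theta(\cdot,0)$.

We treat (2) and (3) as cases of
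$$B_\theta(t)=b_\theta(t)+\int_0^A\beta_\theta(t,a)S_\theta(t,a)B_\theta(t-a)\,da. \tag{5}$$
Here $b_\theta$ and $\beta_\theta$ are bounded, and $\beta_\theta$ vanishes for $a\notin[0,A]$. Condition (2) is $b=1$, $\beta=0$. Condition (3) is $b=\int\beta_0$, $\beta=-\beta_0$.

We assume that (5) is well posed: for some $\Gamma_\theta\ge1$, every forcing $b\in L^\infty$ gives a unique solution in $L^\infty$, of norm at most $\Gamma_\theta\|b\|_\infty$. There are two standard cases.

- If $\sup_t\int|\beta_\theta|\,da\le\rho<1$, the contraction principle gives $\Gamma_\theta=(1-\rho)^{-1}$.
- If $\beta_\theta$ vanishes for $t\notin[0,T]$, Gronwall's lemma gives $\Gamma_\theta=(1+A\|\beta_\theta\|_\infty)e^{T\|\beta_\theta\|_\infty}$.

### 2.2. Data model

For $j=1,\dots,J$, let $\Psi_j$ be a probability density vanishing outside a square $[t_j',t_j'+A]\times[0,A]$. Subsample $j$ has $N_j$ members, and $N=\sum_jN_j\ge1$. The numbers $Y_j$ of susceptible members are independent and binomial, with success probabilities
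$$p_{\theta,j}=\iint\Psi_j\,q_\theta\,dt\,da .$$
We assume $\eta_\theta:=\min_jp_{\theta,j}(1-p_{\theta,j})>0$. The likelihood, the evidence and the posterior are
$$L(\theta|Y)=\prod_jp_{\theta,j}^{Y_j}(1-p_{\theta,j})^{N_j-Y_j},\qquad Z=\int L\,df,\qquad \pi(d\theta|Y)=\frac{L(\theta|Y)}{Z}f(d\theta).$$
The symbol $\mathbb E$ denotes expectation over $Y$ when $\theta$ is drawn from the prior.

Let $L_{\max}$ be the maximum of the likelihood over all probability vectors in $[0,1]^J$. The number
$$D(Y)=\log(L_{\max}/Z)\ge0$$
measures the lack of fit of the model.

## 3. Cohort discretization of the model equation

We first recall the existing results. A forward error passes to the posterior under general conditions; see Stuart [3] and Sprungk [4]. The constants in these estimates contain the reciprocal of the evidence.

For structured populations the forward error is usually measured in the bounded Lipschitz distance, in which the EBT converges [5] with order one [6]. Szymańska et al. [7] followed this route for a nonlocal proliferation model. Lindow et al. [8, Theorem 4.4] obtained posterior errors of order at most one for models on Polish spaces with compact parameter sets. This route cannot give more than order one. Indeed, a density bounded below on an interval is at distance at least $c\epsilon$ from every measure on a grid of spacing $\epsilon$, as one sees by testing with the distance to the grid.

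Higher orders in weaker norms are classical for particle methods with smooth coefficients [9]. Our coefficients may be discontinuous, and the gain comes from mixed regularity, as in the cubature rules of Korobov and Frolov [10]. Algebra properties of spaces of mixed smoothness were studied by Nguyen and Sickel [11]. The relation between sampling along parallel lines and the smoothness of the line integrals is familiar in stereology [12]. Our duality argument is modelled on the analysis of iterated projection methods [13], and the lower bound uses Bakhvalov's bump functions [14]. To our knowledge, the resulting rates for (1) and its posteriors are new.

### 3.1. Cohort scheme

Let $0<\epsilon\le1$ and $x_i=i\epsilon$ for $i\in\mathbb Z$. A *kernel of order $k$* is a bounded, compactly supported Borel function $\phi$ such that
$$\sum_iP(i)\phi(y-i)=P(y)$$
for all $y$ and all polynomials $P$ of degree less than $k$. Taking $P=1$ shows that $\int\phi=1$.

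The cohort mass $m_i(t)$ is zero before $x_i$ and afterwards satisfies
$$
\begin{aligned}
m_i'(t)&=-\lambda_\theta(t,t-x_i)\,m_i(t),\qquad m_i(x_i)=\int\phi(t/\epsilon-i)B^\epsilon(t)\,dt,\\
B^\epsilon(t)&=b_\theta(t)+\sum_i\beta_\theta(t,t-x_i)\,m_i(t).
\end{aligned} \tag{6}
$$
Let $\hat p^\epsilon_{\theta,j}$ be the point of $[0,1]$ nearest to
$$\tilde p^\epsilon_{\theta,j}=\int\sum_i\Psi_j(t,t-x_i)\,m_i(t)\,dt .$$
We show below that (6) has a unique bounded solution for small $\epsilon$. When it does not, $\hat p^\epsilon_{\theta,j}$ may be given any value in $[0,1]$.

Replacing $p$ by $\hat p^\epsilon$ defines $\hat L$, $\hat Z$ and $\hat\pi^\epsilon$. If $\hat Z=0$ we set $\hat\pi^\epsilon=f$. We study
$$\mathrm{Err}(\epsilon,Y)=\|\pi(\cdot|Y)-\hat\pi^\epsilon(\cdot|Y)\|_{TV}.$$

*Remark.* Under (2) we have $m_i(x_i)=\epsilon$ for every kernel, so (6) is exactly the scheme of [1]. In general, the first order kernel $\mathbf 1_{[-1/2,1/2)}$ gives the birth rule in [1, (13)].

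*Remark.* Kernels of every order exist. For $y\in[n,n+1)$, let $\sum_iw_i\phi(y-i)$ be the value at $y$ of the polynomial of degree less than $k$ interpolating $w_i$ at $i=n+1,\dots,n+k$. This kernel is supported in $[-k,0]$, so each new cohort is computed explicitly from the past.

*Remark.* For (3), a rectangle rule of the type in [1, (14)] cannot give higher order in general. Take $\lambda=0$ and $\beta_0(a)=(1-a)_+$. The solution is $q=\bar\beta/(1+\bar\beta)$ with $\bar\beta=\int\beta_0=1/2$. For $1/\epsilon\in\mathbb N$, the rectangle rule replaces $\bar\beta$ by $(1-\epsilon)/2$.

### 3.2. Stability of the posterior distribution

For integers $r\ge0$ and $s\ge1$, the space $\mathcal X^{r,s}$ and its norm $\|\cdot\|_{r,s}$ are defined in Appendix A. For $r\ge1$, membership means that the derivatives $\partial_t^\mu\partial_a^\nu g$ with $\mu\le r$, $\nu\le s$ are measures of bounded mass on unit squares. For $r=0$, only regularity in age is required, uniformly in time. Step functions of one variable have regularity one, and continuous piecewise affine functions have regularity two.

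**Theorem 1.** *Let $r\ge0$, $s\ge1$ and $k=r+s$, and let $\phi$ have order $k$. Assume that $\Psi_j,\Lambda_\theta,\beta_\theta\in\mathcal X^{r,s}$, and put*
$$\sigma_\theta=(1+\|\Lambda_\theta\|_{r,s})^k,\quad \omega_\theta=1+\sigma_\theta\|\beta_\theta\|_{r,s},\quad K_\theta=(1+\|b_\theta\|_\infty)\,\sigma_\theta\,\omega_\theta^k\,\Gamma_\theta^{k+1}.$$
*There is $C$, depending only on $r,s,A,\phi$ and $\max_j\|\Psi_j\|_{r,s}$, such that for all $\epsilon,\theta,j$,*
$$|p_{\theta,j}-\hat p^\epsilon_{\theta,j}|\le CK_\theta\,\epsilon^k, \tag{7}$$
*and the following statements hold.*

*(a) For every data set,*
$$\mathrm{Err}(\epsilon,Y)\le C\,\frac NZ\,\epsilon^k\int K_\theta\,df .$$

*(b) On average over the data,*
$$\mathbb E\,\mathrm{Err}(\epsilon,Y)\le C\sqrt N\,\epsilon^k\int K_\theta\,\eta_\theta^{-1/2}\,df .$$

*(c) If $K_\theta\le K$ and $\eta_\theta\ge\eta>0$ on $H$, then for every data set,*
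$$\mathrm{Err}(\epsilon,Y)\le \frac{CK}{\eta}\sqrt{N(1+D(Y))}\;\epsilon^k,\qquad D(Y)\le N\log\frac1\eta .$$

*Remark.* By Lemma B.1(ii), the hypothesis on $\Lambda_\theta$ holds if $\lambda_\theta\in\mathcal X^{r,s}$. For $r\ge1$ and $s\ge2$ it also holds if $\lambda_\theta\in\mathcal X^{r+1,s-1}$.

*Remark.* Under (2), only a bounded region of the plane matters. After a smooth cutoff, the hypotheses of [1, Theorem 1], with the bounded supports and uniform Lipschitz bound used in its proof, give case (c) with $(r,s)=(0,1)$. If $H$ is a bounded subset of a Euclidean space, all bounds pass to the Wasserstein distance, since $W_1\le\operatorname{diam}(H)\|\cdot\|_{TV}$.

*Remark.* No regularity of $b_\theta$ is needed. For $r\le1$ this covers initial value problems with any bounded profile $q(0,\cdot)$. One sets $\lambda=\beta=0$ and $b(t)=q(0,-t)$ for $t<0$, and cuts $\beta$ off after the last test.

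*Proof.* In Steps 1 and 2 we drop the indices $\theta$ and $j$. The norm $|w|_n$ of $BV^n(\mathbb R)$ is defined in Appendix A, and $\langle\cdot,\cdot\rangle$ is the pairing of $L^\infty(\mathbb R)$ with $L^1(\mathbb R)$.

*Step 1: the dual solution.* Put
$$F=R(\Psi S),\qquad Vw=R(w\beta S),\qquad Qw(t)=\sum_iw(x_i)\phi(t/\epsilon-i),$$
where $w\beta S$ means $w(t)\beta(t,a)S(t,a)$. Fix a smooth function $E$, bounded with all its derivatives, that equals $e^{-x}$ for $x\ge0$. Lemma B.1(i) gives $\|S\|_{r,s}=\|E(\Lambda)\|_{r,s}\le C\sigma$. By Lemma B.1(i) and (iii), $F$ and $Vw$ are left-continuous, and
$$|F|_k\le C\sigma,\qquad |Vw|_{n+s}\le C\omega|w|_n\quad(0\le n\le r). \tag{8}$$
For the first bound, apply part (iii) with a smooth cutoff in time equal to one on the support of $\Psi$.

By Fubini's theorem, (5) reads $B=b+V^*B$, and $p=\langle B,F\rangle$. Since $I-V^*$ is invertible on $L^\infty$, the operator $I-V$ is invertible on $L^1$, with inverse of norm at most $\Gamma$.

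Let $w=(I-V)^{-1}F$, represented so that $w=F+Vw$ at every point. Then $p=\langle b,w\rangle$. Also $|w|_0\le\Gamma$, because $\|F\|_1\le1$. For $n=0,\dots,r$ in turn, (8) gives
$$|w|_{n+1}\le|w|_{n+s}\le C\sigma+C\omega|w|_n .$$
There are $r+1\le k$ steps, and the last one yields
$$|w|_k\le C\sigma\Gamma\omega^k. \tag{9}$$

*Step 2: the forward error.* For $0\le t-x_i\le A$ we have $m_i(t)=m_i(x_i)S(t,t-x_i)$. Hence the scheme reads
$$B^\epsilon=b+(QV)^*B^\epsilon,\qquad \tilde p^\epsilon=\langle B^\epsilon,QF\rangle .$$
By (8) and Lemma B.2, $\|QV-V\|_{L^1\to L^1}\le C_0\omega\epsilon$.

If $2C_0\omega\Gamma\epsilon>1$, then $|p-\hat p^\epsilon|\le1\le(2C_0\omega\Gamma\epsilon)^k$, which gives (7).

Otherwise a Neumann series shows that $I-QV$ has an inverse of norm at most $2\Gamma$. The scheme then has a unique bounded solution, and $\|B^\epsilon\|_\infty\le2\Gamma\|b\|_\infty$. Moreover,
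$$p=\langle b,w\rangle=\langle B^\epsilon,w-QVw\rangle=\langle B^\epsilon,w-Qw\rangle+\tilde p^\epsilon .$$
Lemma B.2 and (9) give $|p-\tilde p^\epsilon|\le C\|b\|_\infty\sigma\Gamma^2\omega^k\epsilon^k$. Projection onto $[0,1]$ does not increase the error, so (7) follows.

*Step 3: proof of (a) and (b).* The usual estimate for normalized densities (cf. [4]) is
$$\mathrm{Err}\le\frac1Z\int|L-\hat L|\,df+\frac{|Z-\hat Z|}Z\le\frac2Z\int|L-\hat L|\,df . \tag{10}$$
It also holds when $\hat Z=0$. Each likelihood is a product of $N$ numbers in $[0,1]$, so
$$|L-\hat L|\le\sum_jN_j|p_{\theta,j}-\hat p^\epsilon_{\theta,j}|\le CNK_\theta\epsilon^k . \tag{11}$$
This proves (a).

Let $P_\theta$ and $\hat P_\theta$ be the two laws of $Y$ given $\theta$. The marginal probability of $Y$ is $Z\prod_j\binom{N_j}{Y_j}$, so averaging (10) gives
$$\mathbb E\,\mathrm{Err}\le2\int\|P_\theta-\hat P_\theta\|_{TV}\,df.$$
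The total variation distance is at most twice the Hellinger distance, whose square is subadditive over independent trials. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$, we obtain
$$\mathbb E\,\mathrm{Err}\le4\int\Big(\sum_jN_j\frac{(p_{\theta,j}-\hat p^\epsilon_{\theta,j})^2}{p_{\theta,j}(1-p_{\theta,j})}\Big)^{1/2}df . \tag{12}$$
Together with (7), this proves (b).

*Step 4: proof of (c).* The bound on $D$ follows from $L\ge\eta^N$ and $L_{\max}\le1$. Let $\delta=CK\epsilon^k$ be the bound in (7). We may assume $\delta\le\eta/2$, since $\mathrm{Err}\le2$. Then the logits of $p_{\theta,j}$ and $\hat p^\epsilon_{\theta,j}$ differ by at most $2\delta/\eta$.

Put $\ell=\log(L_{\max}/L)$ and $\hat\ell=\log(L_{\max}/\hat L)$. For fixed $\theta$, let $h(\tau)$, $\tau\in\mathbb R$, be the same expression evaluated on the line through the two vectors of logits, with $h(0)=\ell$ and $h(1)=\hat\ell$. The Hessian in the logits is diagonal, with entries at most $N_j/4$. Hence
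$$h\ge0,\qquad h''\le\kappa:=N\delta^2/\eta^2 .$$
The quadratic $h(0)+h'(0)\tau+\kappa\tau^2/2$ is therefore nonnegative, so $h'(0)^2\le2\kappa\ell$. It follows that
$$\hat\ell-\ell\le\sqrt{2\kappa\ell}+\kappa/2 .$$
Jensen's inequality gives $\int\ell\,d\pi\le\log\int e^\ell d\pi=D$. If $\hat Z\le Z$, then
$$\mathrm{Err}=2\int\Big(\frac LZ-\frac{\hat L}{\hat Z}\Big)_+df\le2\int(1-e^{\ell-\hat\ell})_+\,d\pi\le2\sqrt{2\kappa D}+\kappa .$$
If $\hat Z>Z$, exchange the two models. The same bound follows, because $\log(L_{\max}/\hat Z)<D$. Since $\mathrm{Err}\le2$, the term $\kappa$ may be replaced by $\min(\kappa,2)\le\sqrt{2\kappa}$. This proves (c). ∎

### 3.3. Optimality of the rates

The rates $\sqrt N\epsilon^k$ and $N\epsilon^k$ cannot be improved by moving the cohorts or by processing them differently. We prove this by constructing two models that the cohorts cannot distinguish.

**Theorem 2.** *Fix $k\ge1$. Take condition (2), $J=1$, and the uniform prior on $H=[-1,1]$. There are a smooth density $\Psi$ and constants $c,K,\eta>0$ with the following property.*

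*Let $X\subset\mathbb R$ have at most $n$ points in $[0,1]$, where $n\ge1$. Then there are two families $\lambda^+_\theta$ and $\lambda^-_\theta$ that coincide on all lines $t-a\in X$ and satisfy the hypotheses of Theorem 1(c) whenever $r+s=k$. For every $N$ and every map $Y\mapsto\tilde\pi(\cdot|Y)$, their posteriors satisfy*
$$\max_\pm\mathbb E\|\pi^\pm-\tilde\pi\|_{TV}\ge c\min(1,\sqrt N\,n^{-k}),$$
$$\max_\pm\max_Y\|\pi^\pm-\tilde\pi\|_{TV}\ge c\min(1,N\,n^{-k}).$$

*Remark.* For the scheme (6) one can take $n\le2/\epsilon$. The case $k=1$ shows that the order in [1] is optimal over Lipschitz models with no further structure.

*Proof.* At least $n$ of the $2n$ intervals $(l/2n,(l+1)/2n)$ in $[0,1]$ contain no point of $X$. Fix a nonzero $g_0\in C_c^\infty(0,1)$ with $0\le g_0\le1/2$, and put
$$g(x)=n^{-k}\sum_lg_0(2nx-l),$$
summing over those intervals. Then $g=0$ on $X$, $\|g\|_{C^k}\le C$ and $\int g\ge cn^{-k}$.

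Let $\lambda_0(a)=e^{-1/a}\mathbf 1_{a>0}$ and
$$\lambda_\theta^\pm(t,a)=\lambda_0(a)\,\big(1\pm\theta g(t-a)\big).$$
These functions are bounded in $C^k(\mathbb R^2)$, uniformly in $X$, $n$ and $\theta$. Take $A=5$ and a smooth density $\Psi$ supported in $(0,5)\times(1,5)$ and positive on $\{0\le t-a\le1,\ 2\le a\le3\}$. Then $p_\theta^\pm=P(\pm\theta)$, where
$$P(\theta)=\iint\Psi(t,a)\exp\Big(-\big(1+\theta g(t-a)\big)\int_0^a\lambda_0\Big)\,dt\,da .$$
The values of $P$ lie in a fixed compact interval $I_0\subset(0,1)$, and $P'\le-cn^{-k}$.

By symmetry of the prior, both models have the same evidence for every $Y$. Therefore
$$\mathbb E\|\pi^+-\pi^-\|_{TV}=\int\|\mathrm{Bin}(N,P(\theta))-\mathrm{Bin}(N,P(-\theta))\|_{TV}\,df. \tag{13}$$
Let $p<p'$ lie in $I_0$, and put $y=\lceil Np\rceil$. The derivative in $x$ of the probability that $\mathrm{Bin}(N,x)$ is at least $y$ equals
$$N\binom{N-1}{y-1}x^{y-1}(1-x)^{N-y}.$$
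By Stirling's formula this is at least $c\sqrt N$ for $x\in I_0$ with $|x-p|\le N^{-1/2}$. Integrating gives
$$\|\mathrm{Bin}(N,p)-\mathrm{Bin}(N,p')\|_{TV}\ge c\min\big(1,\sqrt N(p'-p)\big).$$
Thus (13) is at least $c\min(1,\sqrt Nn^{-k})$.

For $Y=N$, the density of $\pi^+$ is proportional to $P^N$. Since $(\log P)'\le-cn^{-k}$, a shift by one gives $\pi^+([0,1])\le e^{-cNn^{-k}}\pi^+([-1,0])$. As $\pi^-$ is the reflection of $\pi^+$,
$$\|\pi^+-\pi^-\|_{TV}\ge\pi^+([-1,0])-\pi^+([0,1])\ge\tanh(cNn^{-k}/2).$$
The triangle inequality gives both claims. ∎

### 3.4. Force of infection depending on the prevalence

The concluding section of [1] suggests modelling the transmission process itself. We keep condition (2) and let
$$\lambda=\lambda^0_\theta(t,a)+u_\theta(t,a)\cdot z(t),\qquad z(t)=\int v_\theta(t,a)[1-q(t,a)]\,da\in\mathbb R^d. \tag{14}$$
The functions $\lambda^0_\theta,u_\theta,v_\theta$ have nonnegative components and vanish for $a<0$, and $v_\theta$ vanishes outside $[0,T]\times[0,A]$. This includes contact matrices between age groups and spline contact kernels.

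In the cohort scheme $m_i(x_i)=\epsilon$, and $z$ is replaced by
$$z^\epsilon(t)=\sum_iv_\theta(t,t-x_i)\,[\epsilon-m_i(t)].$$
At a fixed time, only the regularity in age is available to estimate $z^\epsilon-z$. The full order is recovered after averaging in time.

**Theorem 3.** *Let $0\le r\le s$, $s\ge1$ and $k=r+s$. Assume that $\Psi_j\in\mathcal X^{r,s}$, and that the components of $\lambda^0_\theta,u_\theta,v_\theta$ are bounded in $\mathcal X^{r,s}$ uniformly in $\theta$. Then (7) and statements (a)–(c) of Theorem 1 hold for the model (14), with $K_\theta$ replaced by a constant independent of $\theta$, $\epsilon$ and $N$.*

*Proof.* It suffices to prove (7), since Steps 3 and 4 above use nothing else about the model. Write
$$S[z]=\exp\big(-\mathcal T(\lambda^0+u\cdot z)\big).$$
Then $z$ and $z^\epsilon$ are fixed points of
$$\Phi(z)(t)=\int v(1-S[z])\,da,\qquad \Phi^\epsilon(z)(t)=\epsilon\sum_i\big(v(1-S[z])\big)(t,t-x_i).$$
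On bounded nonnegative functions supported in $[0,T]$, both maps are uniformly bounded. Each satisfies $|\Phi(z_1)-\Phi(z_2)|(t)\le C\int_0^t|z_1-z_2|$ for almost every $t$. Picard iteration gives unique fixed points. Put $S=S[z]$ and $S^\epsilon=S[z^\epsilon]$.

*Step 1: regularity of the exact solution.* Regard $z$ as a function of $(t,a)$. Then $\|z\|_{0,s}\le C$. Suppose $\|z\|_{n,s}\le C$ for some $n<r$, and put $\bar\lambda(t,a)=\lambda(t,a)-\lambda(t-A,a-A)$. Lemma B.1 bounds $S$ and $\bar\lambda S$ in $\mathcal X^{n,s}$. From
$$\partial_tS=-\partial_aS-\bar\lambda S$$
it follows that the derivatives $\partial_t^\mu S$, $\mu\le n+1$, have bounded mass on unit squares.

The derivatives $\partial_t^\mu v$ with $\mu\le n$ are bounded functions, and $\partial_t^{n+1}v$ has finite mass. Leibniz' rule, applied to mollifications of $v$ and $S$, therefore bounds the mass of $\partial_t^\mu(v(1-S))$ for $\mu\le n+1$. Integration in $a$ gives $\|z\|_{n+1,s}\le|z|_{n+1}\le C$. By induction, $\|S\|_{r,s}\le C$.

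*Step 2: a uniform estimate.* For $g$ vanishing when $a\notin[0,A]$, put
$$\Delta g(t)=\epsilon\sum_ig(t,t-x_i)-\int g(t,a)\,da .$$
Then $\langle\Delta g,w\rangle=\int(Q-I)R(wg)$. Lemmas B.1(iii) and B.2 give
$$|\langle\Delta g,w\rangle|\le C\epsilon^{n+s}\|g\|_{n,s}|w|_n\qquad(0\le n\le r). \tag{15}$$
In particular, $\|\Delta g\|_\infty\le C\epsilon^s\|g\|_{0,s}$.

The error $y=z^\epsilon-z$ satisfies
$$y=\Phi^\epsilon(z^\epsilon)-\Phi^\epsilon(z)+\Delta\big(v(1-S)\big),$$
so Gronwall's lemma gives $\|y\|_\infty\le C\epsilon^s$. Put $\zeta=\mathcal T(u\cdot y)$. Then $\|\zeta\|_{0,s}\le C\epsilon^s$ and $S^\epsilon=Se^{-\zeta}$. Expanding the exponential in the algebra $\mathcal X^{0,s}$ gives
$$\|S^\epsilon-S\|_{0,s}\le C\epsilon^s,\qquad \|S^\epsilon-S+S\zeta\|_\infty\le C\epsilon^{2s}. \tag{16}$$

*Step 3: an estimate in the dual norm.* Let $g$ be $v$ or $\Psi_j$. By (15) and (16), for almost every $t$,
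$$
\begin{aligned}
\epsilon\sum_i(gS^\epsilon)(t,t-x_i)-\int gS\,da
&=\Delta(gS)+\Delta\big(g(S^\epsilon-S)\big)+\int g(S^\epsilon-S)\,da\\
&=\Delta(gS)-\mathcal M_gy+O(\epsilon^{2s}),
\end{aligned}\tag{17}
$$
where the remainder is uniform in $t$ and
$$\mathcal M_gy(t)=\int_0^A\kappa_g(t,\tau)y(t-\tau)\,d\tau,\qquad \kappa_g(t,\tau)=\int(gS)(t,a)\,u(t-\tau,a-\tau)^{\top}da .$$

Define $|y|_{-r}=\sup\{|\langle y,w\rangle|:|w|_r\le1\}$, so that $|y|_{-r}\le\|y\|_\infty$. This norm is translation invariant. By Step 1 and Lemma B.1(i), $\kappa_g(\cdot,\tau)$ is bounded uniformly in $\tau$: in the algebra $BV^r$ if $r\ge1$, and in $L^\infty$ if $r=0$. Multiplication by it is therefore uniformly bounded for $|\cdot|_{-r}$.

Taking $g=v$ in (17) gives
$$y=\mathcal M_vy+\rho,\qquad \rho=\Delta\big(v(1-S)\big)+O(\epsilon^{2s}).$$
The function $\rho$ is supported in $[0,T]$. By (15) and the inequality $2s\ge k$, we have $|\rho|_{-r}\le C\epsilon^k$.

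In the $n$-fold integral defining $\mathcal M_v^n\rho$, only delays with $\tau_1+\dots+\tau_n\le T$ contribute. Hence
$$|\mathcal M_v^n\rho|_{-r}\le\frac{(CT)^n}{n!}|\rho|_{-r}.$$
The same estimate holds in $L^\infty([0,T])$, so $y=\sum_{n\ge0}\mathcal M_v^n\rho$ and $|y|_{-r}\le C\epsilon^k$.

Finally, take $g=\Psi_j$ in (17) and pair it with a smooth cutoff in time equal to one on the support of $\Psi_j$. The left side gives $\tilde p^\epsilon_{\theta,j}-p_{\theta,j}$, and each term on the right is $O(\epsilon^k)$. ∎

## 4. Application: the model of varicella in Poland

The force of infection in [1, Section 4] is
$$\lambda_\theta(t,a)=\lambda_1(a)\big(\sin(\gamma_1t+\gamma_2)+1+\gamma_3\big).$$
The function $\lambda_1$ takes the values $\alpha_1,\dots,\alpha_4$ between the ages $1,3,7,15,20$ and vanishes elsewhere. Its values at the jumps are immaterial, and we take it right-continuous. The parameters are independent under the prior. The phase $\gamma_2$ is uniform on $[0,2\pi)$, and the other six are exponential.

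The sampling densities are $\Psi_j(t,a)=\psi(t-t_j)\psi(a-a_j)$, with $t_j\in\mathbb Z$ and $a_j\in\{1,\dots,19\}$. Here $\psi$ is the compactly supported trapezoid with
$$\psi''=50\,(\delta_{-h}-\delta_h-\delta_{1-h}+\delta_{1+h}),\qquad h=0.01 .$$
The boundary condition is (2), and we take $A=21$.

**Theorem 4.** *For this model and prior, the cohort scheme of [1] satisfies*
$$\mathbb E\,\mathrm{Err}(\epsilon,Y)\le C\sqrt N\,\epsilon^4,$$
*with $C$ independent of $N$, $J$ and $\epsilon$. For every data set, $\mathrm{Err}(\epsilon,Y)=O(\epsilon^4)$. If at least one tested individual has been infected, then $\epsilon^{-4}\mathrm{Err}(\epsilon,Y)$ has a finite positive limit along $\epsilon=h/n$, $n\to\infty$.*

*Proof.* *Step 1: upper bounds.* We have $\Psi_j\in\mathcal X^{2,2}$ and $\|\lambda_\theta\|_{3,1}\le C(1+|\theta|)^4$. By Lemma B.1(ii),
$$M_\theta:=1+\|\Lambda_\theta\|_{2,2}\le C(1+|\theta|)^4 .$$
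Thus $K_\theta=2M_\theta^4$ is integrable, and Theorem 1(a) gives the bound for fixed data.

For the average we need a relative error bound, because $p_{\theta,j}$ can be exponentially small. Let $\Lambda_*$ be the minimum of $\Lambda_\theta$ on $\operatorname{supp}\Psi_j$. With $E$ as in the proof of Theorem 1,
$$\Psi_jS_\theta=e^{-\Lambda_*}\Psi_j\,E(\Lambda_\theta-\Lambda_*).$$
Since $\tilde p^\epsilon_{\theta,j}-p_{\theta,j}=\int(Q-I)R(\Psi_jS_\theta)$, Lemmas B.1 and B.2 give
$$|\hat p^\epsilon_{\theta,j}-p_{\theta,j}|\le Ce^{-\Lambda_*}M_\theta^4\epsilon^4 .$$

Both first derivatives of $\Lambda_\theta$ are bounded by $M_\theta$. Hence $\Lambda_\theta\le\Lambda_*+2$ on the square of half-width $1/M_\theta$ around a minimum point. An interval of half-width $\rho\le1$ centred in $\operatorname{supp}\psi$ has $\psi$-mass at least $c\rho^2$. Therefore $p_{\theta,j}\ge ce^{-\Lambda_*}M_\theta^{-4}$, and
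$$|\hat p^\epsilon_{\theta,j}-p_{\theta,j}|\le CM_\theta^8\,\epsilon^4\,p_{\theta,j}.$$

Each $\Psi_j$ gives mass at least $1/2$ to ages $a\ge3/2$, where $\Lambda_\theta\ge\alpha_1\gamma_3/2$. So $1-p_{\theta,j}\ge c\min(1,\alpha_1\gamma_3)$. The integrand in (12) is then at most
$$C\sqrt N\,\epsilon^4M_\theta^8\big(1+(\alpha_1\gamma_3)^{-1/2}\big),$$
which is integrable under the prior.

*Step 2: the leading term.* Let $F=R(\Psi_jS_\theta)$. By (4), $F^{(4)}$ is the image of the measure $\partial_t^2\partial_a^2(\Psi_jS_\theta)$ under the map $(t,a)\mapsto t-a$.

The function $S_\theta$ is smooth in $t$, and continuous and piecewise smooth in $a$. This measure therefore consists of a bounded density, bounded densities on finitely many horizontal and vertical segments, and finitely many atoms in $h\mathbb Z^2$. The first two parts have absolutely continuous images. The atoms are mapped into $h\mathbb Z$, and their total signed mass is $\mathcal A_j(S_\theta)$, where
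$$\mathcal A_j(U)=\int\psi(t-t_j)\,\partial_t^2\sum_{a'}\Big[\partial_a\big(\psi(a-a_j)U(t,a)\big)\Big]_{a=a'}dt .$$
The bracket denotes the jump at $a'$, and the sum is finite.

With $\widehat F(\xi)=\int e^{-\mathrm i\xi x}F(x)\,dx$, Poisson's summation formula gives
$$\tilde p^\epsilon_{\theta,j}-p_{\theta,j}=\sum_{l\ne0}\widehat F(2\pi l/\epsilon)=\epsilon^4\sum_{l\ne0}\frac{\widehat{F^{(4)}}(2\pi l/\epsilon)}{(2\pi l)^4}.$$
For $\epsilon=h/n$, the atoms contribute exactly $\mathcal A_j(S_\theta)$ to each numerator. The rest tends to zero uniformly in $l$, by the Riemann–Lebesgue lemma. Since $\sum_{l\ne0}(2\pi l)^{-4}=1/720$ and $0<p_{\theta,j}<1$,
$$\epsilon^{-4}(\hat p^\epsilon_{\theta,j}-p_{\theta,j})\to\mathcal A_j(S_\theta)/720 .$$

By (11) and dominated convergence, $\epsilon^{-4}(\hat L-L)\to LG/720$ in $L^1(f)$, where
$$G(\theta)=\sum_j\frac{Y_j-N_jp_{\theta,j}}{p_{\theta,j}(1-p_{\theta,j})}\,\mathcal A_j(S_\theta).$$
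Normalizing the two likelihoods, we obtain
$$\epsilon^{-4}\,\mathrm{Err}(\epsilon,Y)\to\frac1{720}\int\Big|G-\int G\,d\pi\Big|\,d\pi . \tag{18}$$

*Step 3: the limit is positive.* Suppose that the limit in (18) is zero. The function $G$ is continuous and $\pi$ has full support, so $G$ is constant. As $\gamma_1\to0$, $S_\theta$ becomes independent of time and $G\to0$. Hence $G\equiv0$.

For $\xi\in\mathbb C$ put
$$U_\xi(t,a)=e^{\xi t}W_\xi(a),\qquad W_\xi(a)=\int_0^a\mathbf 1_{[1,20)}(\tau)\,e^{-\xi(a-\tau)}d\tau .$$
Take all $\alpha_i$ equal to $\alpha$. For $0\le a\le A$ we then have $\Lambda_\theta=\alpha U$, with
$$U=(1+\gamma_3)U_0+\operatorname{Im}(e^{\mathrm i\gamma_2}U_{\mathrm i\gamma_1}).$$
Letting $\alpha\to0$ in $G=0$ gives
$$\sum_j(N_j-Y_j)\frac{\mathcal A_j(U)}{\iint\Psi_jU}=0 .$$
Note that $\mathcal A_j(U_0)=0$. Multiply by $\gamma_3$ and let $\gamma_3\to\infty$. Since $\gamma_2$ is arbitrary, we get
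$$\sum_jc_j\,\mathcal A_j(U_\xi)=0,\qquad c_j=\frac{N_j-Y_j}{\iint\Psi_jU_0}\ge0, \tag{19}$$
for all $\xi$ on the positive imaginary axis. The left side is entire in $\xi$, so (19) holds for every $\xi$.

Now let $\xi\to-\infty$ along the real axis. The number $\mathcal A_j(U_\xi)$ is the product of the positive factor $\xi^2\int\psi(t-t_j)e^{\xi t}dt$ and
$$50\big(W_\xi(a_j-h)-W_\xi(a_j+h)-W_\xi(a_j+1-h)+W_\xi(a_j+1+h)\big)+\psi(1-a_j)-\psi(20-a_j).$$
We have $W_\xi(a)=0$ for $a\le1$, and $W_\xi(a)\sim e^{|\xi|(a-1)}/|\xi|$ for $a>1$. The term at $a_j+1+h$ dominates, so eventually $\mathcal A_j(U_\xi)>0$ for all $j$. By assumption some $c_j$ is positive, which contradicts (19). ∎

*Remark.* After normalization of its sampling densities, the toy example in [1, Section 3.3] satisfies Theorem 1 with $(r,s)=(2,1)$. Its asymptotic order is therefore at least three, and the orders between 0.9 and 1.5 reported there are not the limiting ones. The finest spacing in that experiment, $1/64$, is comparable with the width $0.02$ of the ramps of $\psi$. Its authors also note that Monte Carlo error dominates at that spacing.

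## 5. Concluding remarks

Aggregating tests over time makes the cohort approximation more accurate than its error at a fixed time suggests. For the varicella model, the mean posterior error tends to zero as soon as the number of cohorts per year grows faster than $N^{1/8}$. The constant in the fourth order bound depends on the steepness of the ramps of $\psi$. On coarse grids one can use Theorem 1(a) with $(r,s)=(1,1)$, where the norm of $\Psi_j$ stays bounded as the ramps steepen.

As in [1], we have taken the integrals along each cohort to be exact, so time-stepping and Monte Carlo errors are not included. For the nonlinear model with $r>s$, Theorem 3 gives order $2s$. We do not know whether that order is optimal.

## Appendix A. Definitions

The norm $\|\cdot\|_{TV}$ of a signed measure is the total mass of its variation, so two probability measures are at distance at most 2. The Hellinger distance is the $L^2$ distance between the square roots of the densities.

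For $n\ge0$, $BV^n$ is the space of $w\in L^1(\mathbb R)$ whose distributional derivatives up to order $n$ are finite measures. Its norm is $|w|_n=\sum_{\mu\le n}\|w^{(\mu)}\|_{TV}$. In particular $BV^0=L^1$.

Let $I$ and $I'$ range over intervals of length one. For smooth $g$ on $\mathbb R^2$ and $s\ge1$, put
$$\|g\|_{0,s}=\sup_{t,I'}\sum_{\nu\le s}\int_{I'}|\partial_a^\nu g|\,da,\qquad
\|g\|_{r,s}=\sup_{I,I'}\sum_{\mu\le r,\ \nu\le s}\int_I\!\int_{I'}|\partial_t^\mu\partial_a^\nu g|\,da\,dt\quad(r\ge1).$$
For bounded Borel $g$, put $\|g\|_{r,s}=\sup_{\delta>0}\|g*\varrho_\delta\|_{r,s}$, where $\varrho_\delta$ is a standard mollifier. The two definitions agree for smooth $g$.

The norm is translation invariant. It is also lower semicontinuous under bounded almost everywhere convergence, because the mollifications then converge locally with all their derivatives.

The space $\mathcal X^{r,s}$ consists of the bounded Borel functions of finite norm that are right-continuous in $a$ for every $t$. Right-continuity fixes the values along individual cohorts. It also gives $\sup_a|g(t,a)|\le\|g\|_\infty$ for almost every $t$.

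We use the elementary inequality
$$\sup_I|w|\le\int_I(|w|+|w'|). \tag{A.1}$$
Let $g$ be smooth, $r\ge1$, and $G=\partial_t^\mu\partial_a^\nu g$ with $\mu\le r$, $\nu\le s$. By (A.1), $\|g\|_{r,s}$ bounds each of
$$\int_{I'}\sup_{t\in I}|G|\,da\ \ (\mu<r),\qquad \int_I\sup_{a\in I'}|G|\,dt\ \ (\nu<s),\qquad \sup|G|\ \ (\mu<r,\ \nu<s). \tag{A.2}$$
It also follows from (A.1) that the norms increase with $r\ge0$ and $s\ge1$ and dominate $\|g\|_\infty$.

## Appendix B. Mixed regularity and interpolation

**Lemma B.1.** *Let $r\ge0$, $s\ge1$ and $k=r+s$. The following hold whenever the functions belong to the spaces appearing on the right.*

*(i) $\|g_1g_2\|_{r,s}\le C\|g_1\|_{r,s}\|g_2\|_{r,s}$. If $E$ is smooth and bounded together with its first $k$ derivatives, then $\|E(g)\|_{r,s}\le C_E(1+\|g\|_{r,s})^k$.*

*(ii) $\|\mathcal Tg\|_{r,s}\le A\|g\|_{r,s}$. If $r\ge1$ and $s\ge2$, then also $\|\mathcal Tg\|_{r,s}\le C\|g\|_{r+1,s-1}$.*

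*(iii) If $g$ vanishes for $a\notin[0,A]$, $0\le n\le r$ and $w=w(t)\in BV^n$, then $R(wg)$ is left-continuous and*
$$|R(wg)|_{n+s}\le C\|g\|_{r,s}|w|_n .$$

*Proof.* Products and compositions preserve right-continuity in $a$. The one-sided continuity of $\mathcal Tg$ and $R(wg)$ follows from dominated convergence. By mollification and lower semicontinuity, it suffices to prove the estimates for smooth functions. In (iii), mollification enlarges the age interval by at most two, and the mollified products converge in $L^1(\mathbb R^2)$, which $R$ maps contractively into $L^1(\mathbb R)$.

(i) By the formulas of Leibniz and Faà di Bruno, it suffices to estimate products of factors $G_l=\partial_t^{\mu_l}\partial_a^{\nu_l}g_l$ with $\sum\mu_l\le r$ and $\sum\nu_l\le s$. In the case of $E(g)$ there are at most $k$ factors, and each $g_l$ equals $g$.

Let $r\ge1$. At most one factor has $\mu_l=r$, and at most one has $\nu_l=s$. All other factors are bounded pointwise by (A.2). If there is only one exceptional factor, we integrate it. If there are two, say $\mu_1=r$, $\nu_1<s$ and $\mu_2<r$, $\nu_2=s$, then
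$$\int_I\!\int_{I'}|G_1G_2|\le\int_I\sup_{a\in I'}|G_1|\,dt\ \int_{I'}\sup_{t\in I}|G_2|\,da\le\|g_1\|_{r,s}\|g_2\|_{r,s}.$$
For $r=0$, fix $t$. At most one factor has $\nu_l=s$, and (A.1) bounds the others pointwise.

(ii) The first estimate follows from translation invariance and Minkowski's inequality. For the second, apply the first with indices $(r+1,s-1)$ and use
$$\partial_a\mathcal Tg=-\partial_t\mathcal Tg+g(t,a)-g(t-A,a-A).$$

(iii) By (4), it suffices to bound $\partial_t^\mu\partial_a^\nu(wg)$ in $L^1(\mathbb R^2)$ for $\mu\le n$ and $\nu\le s$. Its terms are multiples of $w^{(\mu-l)}\partial_t^l\partial_a^\nu g$.

If $l<r$ or $r=0$, then $\sup_t\int|\partial_t^l\partial_a^\nu g|\,da\le C\|g\|_{r,s}$, and we integrate $|w^{(\mu-l)}|$ in time.

Otherwise $l=\mu=n=r\ge1$, so the first factor is $w$ itself. We split the time axis into unit intervals and use $\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|w|\le|w|_1$, which follows from (A.1). ∎

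**Lemma B.2.** *Let $\phi$ have order $k$, let $1\le n\le k$, and let $w\in BV^n$ be left-continuous. Then $\|Qw-w\|_{L^1}\le C\epsilon^n|w|_n$.*

*Proof.* On $[x_i,x_{i+1})$, the function $Qw-w$ depends only on the values of $w$ in an open interval $O_i$ of length $C\epsilon$ centred at $x_i$. Taylor's formula with a measure as remainder gives a polynomial $P$ of degree less than $n$ with
$$\sup_{O_i}|w-P|\le C\epsilon^{n-1}|w^{(n)}|(O_i).$$
Left-continuity makes this valid at every point. Since $QP=P$, and $\phi$ is bounded with compact support,
$$\int_{x_i}^{x_{i+1}}|Qw-w|\le C\epsilon^n|w^{(n)}|(O_i).$$
The intervals $O_i$ have bounded overlap, so summing over $i$ completes the proof. ∎
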